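# Dynamic Privacy Allocation for Families of Composite Objectives: Effective Resistance Determines the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurately one locally private federated training run can solve a strongly convex composite problem for every regularizer in a given family. We answer with an electrical quantity: the smallest worst-case effective resistance of a network built on the set of minimizers. One algorithm, which does not know this set, attains the resulting error for every family and every data set. When a constant fraction of the directions is unpenalized and a dimension condition holds, no interactive protocol does better, even near a prescribed instance. The bounds agree without logarithmic factors, with constants polynomial in the condition number. They show that covering numbers do not determine the error, and that one regularization weight with a wide range can cost more than two weights with a bounded range.

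## 1. Introduction

In federated learning with local differential privacy (LDP), the server sees every message, so each training run consumes privacy budget [1, 2]. This makes tuning expensive. Zhang, Fay and Johansson [1] minimize a composite objective $f+g$ with a geometrically decreasing noise variance, which spares the user from tuning the number of rounds. Their regularizer $g$, for example a weighted $\ell_1$-norm over a box, must still be chosen before training. Yet $g$ is public and enters their algorithm only through a proximal step. It is therefore natural to ask whether one private run can serve many regularizers, and which feature of the family sets the price.

The direct approach splits the budget over a grid of $N$ regularizers and multiplies the error by $\sqrt N$. Private selection [3, 4] and private bilevel optimization [5] avoid such a split, but use a trusted curator and aim at a single tuned model. Private multiplicative weights [6] answers many convex minimization queries. It also needs a curator, and its error depends on the size of the data universe and decays more slowly than that of one query.

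For fixed linear queries, correlated Gaussian noise is nearly optimal, and its error has a dual description by nuclear norms [7, 8]. Correlated noise is also used to release functions [9], including federated functional means [10]. In our problem, the points where gradients are needed are the unknown minimizers themselves. There may be infinitely many, and their geometry depends on the private data.

**Table 1.** Root mean squared error for a whole family, when one model can be learned with error $\sigma$. The condition number and $k$ are fixed. The middle column balances the grid spacing against $\sigma\sqrt N$. Sections 4.3 and 5 give conditions under which the last column is optimal.

| Family | Composition over a grid | Algorithm 1 |
|---|---|---|
| Any family of $N\le\infty$ regularizers | $\sigma\sqrt N$ | $\alpha(S_f)$, defined in (3) |
| One bounded weight | $\sigma^{2/3}$ | $\sigma$ |
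| Two bounded weights | $\sigma^{1/2}$ | $\sigma\sqrt{\ln(1/\sigma)}$ |
| $k\ge3$ bounded weights | $\sigma^{2/(k+2)}$ | $\sigma^{2/k}$ |
| $\lambda g$ for $1\le\lambda\le\Lambda$ | $(\sigma^2\ln\Lambda)^{1/3}$ | $\sigma\ln\min\{1/\sigma,\ln\Lambda\}$ |

**Contribution.** We define a critical radius $\alpha(S_f)$ of the set $S_f$ of minimizers. We give an algorithm that achieves error of this order for all regularizers simultaneously, and a matching lower bound near each instance that satisfies Assumption 4.5. No parametrization of the family is assumed. To our knowledge, no such characterization was known.

Several ingredients are borrowed. The geometric decrease of the noise follows [1], and the low sensitivity of gradient differences is used as in [11]. The duality in Lemma 4.3 is a variant of that in [7, 8]. The lower bound adapts the score method [12] and its federated versions [13].

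**Notation.** The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a finite set $V$, $\operatorname{sep}(V)$ is the least distance between two of its points, and is infinite for a singleton. We write $\mathcal B(z,r)$ for a closed ball, $\operatorname{proj}$ for Euclidean projection, and $\iota_{\mathcal X}$ for the convex indicator of $\mathcal X$. The constants $c,C>0$ are absolute unless they carry a subscript.

## 2. Problem Formulation and LDP

This section describes the family of problems and the class of protocols.

### 2.1. Problem Formulation

Each of $n$ workers holds $m$ sample losses $f_{il}$, with no similarity assumed between workers. Let $\mathcal G$ be a public, countable family of closed proper convex functions. Their domains lie in a closed convex set $\mathcal X\subset\mathbb R^d$. The server must output an estimate $\hat x(g)$, for every $g\in\mathcal G$, of

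$$x_f(g)=\arg\min_x\ f(x)+g(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\quad f_i=\frac1m\sum_{l=1}^mf_{il}.\tag{1}$$

We put $S_f=\{x_f(g):g\in\mathcal G\}$.

**Assumption 2.1.** Each $\nabla f_{il}$ is $L$-Lipschitz on $\mathbb R^d$ and has norm at most $B$ on $\mathcal X$. The average $f$ is $\mu$-strongly convex.

Smoothness of each sample loss is more than [1] assumes, but holds for the logistic losses used there. Rescaling $x$ and the objective, we take $B=\mu=1$ and $L=\kappa\ge1$. Distances are then in units of $B/\mu$. Strong convexity and the gradient bound give $\operatorname{diam}\mathcal X\le2$.

### 2.2. Local Differential Privacy

A protocol has finitely many rounds. Each worker computes its messages from its own data, its own random coins and all earlier messages. The transcript $\Pi$ consists of the messages and the server's coins, and $\hat x$ is a function of $\Pi$.

**Definition 2.2 ($\rho$-LDP).** A protocol is $\rho$-LDP if, for every $q>1$, replacing one sample loss changes the law of $\Pi$ by at most $q\rho$ in Rényi divergence of order $q$.

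This is zero-concentrated privacy, the accounting used in [1]. It implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-LDP [14]. The benchmark error for one model (cf. [2]) is

$$\sigma=\sqrt{d/(\rho nm^2)}.$$

**Assumption 2.3.** We have $\rho\le1$, $\sigma\le1$ and $d\ge C_0\ln(2nm)$, where $C_0$ is a sufficiently large absolute constant.

## 3. Algorithm Development

Suppose that gradients are needed on a finite set $V\subset\mathcal X$. One sample has nearly equal gradients at nearby points, so the noise at these points can be nearly equal too. We choose the correlations by designing an electrical network.

Add a ground vertex $o$ and form the complete graph on $V\cup\{o\}$. An edge $e=uv$ within $V$ has length $\ell_e=\|u-v\|$ and incidence vector $b_e=1_u-1_v\in\mathbb R^V$. An edge $e=vo$ has $\ell_e=1$ and $b_e=1_v$. Given conductances $c_e\ge0$, let $Q_c=\sum_ec_eb_eb_e^T$. Then $(Q_c^{-1})_{vv}$ is the effective resistance from $v$ to the ground.

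**Definition 3.1.** The resistance of a finite set $V$ and the critical radius of a set $S$ are

$$\Gamma(V)=\min\Big\{\max_{v\in V}(Q_c^{-1})_{vv}:\ Q_c\succ0,\ \sum_ec_e\ell_e^2\le1\Big\},\tag{2}$$

$$\alpha(S)=\sup_{V\subset S\text{ finite}}\ \min\Big\{\operatorname{sep}(V),\ \sigma\sqrt{\Gamma(V)}\Big\}.\tag{3}$$

Problem (2) is a convex program of the kind studied in [15]. By the commute-cost identity [16], $2\Gamma(V)$ also measures how cheaply a reversible random walk can reach every point. It is the least possible value, for the worst $v$, of the expected sum of squared step lengths on a round trip from $o$ to $v$. A singleton has $\Gamma=1$, so $\alpha(S)\ge\sigma$.

The algorithm works at scales $r_j=2^{-j}$. In stage $j$ it builds a finite set $A_j\subset\mathcal X$ of points, called anchors, using two kinds of query. The server averages the workers' replies.

- A *difference query* at $(x,z)$, where $\|x-z\|\le12\kappa r_j$, returns $\nabla f_i(x)-\nabla f_i(z)$ plus noise $\mathcal N\big(0,\frac{nr_j^2}{36d}I_d\big)$. Its charge is $10368\,\kappa^4\rho\sigma^2$.
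- A *network query* on $A_j$ returns the matrix with rows $\nabla f_i(z)$, $z\in A_j$, plus noise with independent columns $\mathcal N\big(0,\frac{nr_j^2}{144d\,\Gamma(A_j)}Q^{-1}\big)$. Here $Q$ is optimal in (2) for $A_j$. Its charge is $288\,\kappa^2\rho\sigma^2\Gamma(A_j)/r_j^2$.

Difference queries locate new anchors. The network query, whose noise is a Gaussian free field, then measures all their gradients afresh. This prevents errors from accumulating across stages.

Put $\gamma=1/\kappa$ and $K=\lceil\kappa\ln(36\kappa)\rceil$. In stage $j$, a pair $(x,G)$ *accepts* $g$ if

$$\|x-\operatorname{prox}_{\gamma g}(x-\gamma G)\|\le5r_j.$$

The server can run this test without contacting the workers.

> **Algorithm 1.**
>
> **Input:** an enumeration of $\mathcal G$, a point $x_0\in\mathcal X$, and the budget $\rho$.
>
> **Stopping rule:** halt before any query that would raise the total charge above $\rho$.
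>
> **Stage 0.** Set $A_0=\{x_0\}$ and $\hat x_0\equiv x_0$. Obtain $G_0(x_0)$ by a network query.
>
> **Stage $j=1,2,\dots$** Start with an empty list of pairs.
>
> 1. While some regularizer is accepted by no listed pair, let $g$ be the first one and do the following.
>    - Set $z=x^0=\hat x_{j-1}(g)$.
>    - For $t=0,\dots,K$, let $G^t$ be $G_{j-1}(z)$ plus the averaged reply to a difference query at $(x^t,z)$, and set $x^{t+1}=\operatorname{proj}_{\mathcal B(z,12\kappa r_j)}\operatorname{prox}_{\gamma g}(x^t-\gamma G^t)$.
>    - Append $(x^K,G^K)$ to the list.
> 2. Let $A_j$ be the set of listed points. Let $\hat x_j(g)$ be the point of the first pair that accepts $g$.
> 3. Obtain $G_j(z)$ for all $z\in A_j$ by a network query.
>
> **Output:** $\hat x_j$ for the last completed stage, or $\hat x_0$ if there is none.

The noise levels are set by the scale, while the budget spent in a stage follows the geometry found in it. No horizon is supplied.

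## 4. Analysis

We treat privacy and utility separately, combine them, and then state the lower bound. The proofs are in Appendix A.

### 4.1. Separate Analysis of Privacy and Utility

**Lemma 4.1.** Algorithm 1 is $\rho$-LDP for all sample losses that meet the smoothness and gradient bounds of Assumption 2.1.

The next lemma says that each stage is accurate, and that a new anchor is created only for a minimizer well separated from the earlier ones.

**Lemma 4.2.** Under Assumptions 2.1 and 2.3, the following statements hold for all stages with probability at least $1-\sigma^2$.

(a) An anchor created for $g$ in stage $j\ge1$ is within $r_j$ of $x_f(g)$.

(b) The minimizers of the regularizers selected in stage $j\ge1$ are pairwise more than $r_j$ apart.

(c) If stage $j$ is completed, then $\sup_g\|\hat x_j(g)-x_f(g)\|\le6\kappa r_j$.

### 4.2. Privacy-Utility Analysis with Dynamic Allocation

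To count the stages that the budget affords, we need three properties of $\Gamma$. Call a real or complex matrix $\Phi$, with rows indexed by $V$, *feasible* if $\|b_e^T\Phi\|\le\ell_e$ for every edge. Equivalently, its rows define a 1-Lipschitz map from $V$ to a unit ball.

**Lemma 4.3.**

(a) $\sqrt{\Gamma(V)}$ is the maximum of $\|\operatorname{diag}(\nu)^{1/2}\Phi\|_*$ over probability vectors $\nu$ and feasible $\Phi$.

(b) If $V'$ is a $t$-Lipschitz image of a subset of $V$, with $t\ge1$, then $\Gamma(V')\le t^2\Gamma(V)$.

(c) If $r\le\min\{1,\operatorname{sep}(V)\}$, then $\Gamma(V)\ge r^2|V|/2$.

**Theorem 4.4.** Under Assumptions 2.1 and 2.3, for every family $\mathcal G$ and every data set, Algorithm 1 is $\rho$-LDP and satisfies

$$\mathbb E\sup_{g\in\mathcal G}\|\hat x(g)-x_f(g)\|^2\le C\kappa^8\,\alpha(S_f)^2.$$

Since the supremum is inside the expectation, the regularizer may be chosen after inspecting the output.

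### 4.3. A Matching Lower Bound

A lower bound requires some freedom in the minimizers. For example, indicators of points have public minimizers, whatever their geometry. We fix a reference loss $h$ and ask that half of the directions be unpenalized near its solutions.

**Assumption 4.5.** For some $\eta\in(0,1)$, the loss $h$ is $(1+\eta)$-strongly convex and $(\kappa-\eta)$-smooth, and $\|\nabla h\|\le1-\eta$ on $\mathcal X$. In addition:

(a) There is a subspace $\mathcal Y_0$ of dimension at least $d/2$ such that $\partial g(x)\perp\mathcal Y_0$ whenever $g\in\mathcal G$ and $\|x-x_h(g)\|\le\alpha(S_h)/8$.

(b) Either $S_h$ lies in an affine subspace of dimension at most $d/4$, or $d\ge20\sigma^{-2}$.

Condition (b) is automatic when $h$ is quadratic and $\dim\mathcal Y_0\ge3d/4$, because $\operatorname{proj}_{\mathcal Y_0}\nabla h$ vanishes on $S_h$.

Let $\mathcal D(h)$ consist of the data sets that satisfy Assumption 2.1, have 1-strongly convex sample losses, and obey $\sup_g\|x_f(g)-x_h(g)\|\le\alpha(S_h)$.

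**Theorem 4.6.** Under Assumptions 2.3 and 4.5, every $\rho$-LDP protocol, even one that knows $h$, satisfies

$$\sup_{\mathcal D(h)}\ \sup_{g\in\mathcal G}\ \mathbb E\|\hat x(g)-x_f(g)\|^2\ge c\,\eta^2\kappa^{-2}\,\alpha(S_h)^2.$$

The same holds for $(\varepsilon,\delta)$-LDP protocols with $\varepsilon^2=\rho$ and $\delta\le(100nm^2)^{-2}$. Moreover, $\alpha(S_f)\le4\alpha(S_h)$ throughout $\mathcal D(h)$.

For fixed $\kappa$ and $\eta$, Algorithm 1 is thus optimal among $\rho$-LDP protocols, up to a constant, on all these neighborhoods at once. The lower bound allows any number of rounds and any message length.

## 5. Examples

We now evaluate $\alpha$ for two kinds of family. Assumptions 2.1 and 2.3 remain in force, and we take $\sigma\le1/16$. Weights are rational, so that $\mathcal G$ is countable. The guarantees extend to real weights because the minimizers are continuous in the weights and $\hat x$ takes finitely many values.

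### 5.1. Several Weights in a Bounded Range

**Corollary 5.1.** Let $\mathcal G=\{g_\lambda:\lambda\in[0,1]^k\}$, and suppose that $\lambda\mapsto x_f(g_\lambda)$ is 1-Lipschitz. Then

$$\alpha(S_f)\le C_k\begin{cases}\sigma,&k=1,\\ \sigma\sqrt{\ln(1/\sigma)},&k=2,\\ \sigma^{2/k},&k\ge3.\end{cases}$$

If $\kappa\ge3$ and $d\ge4k$, these orders are attained by weighted $\ell_1$-norms over a ball, at a loss that satisfies Assumption 4.5 with $\eta=1/2$.

The Lipschitz hypothesis holds for every data set when $g_\lambda(x)=\sum_{s\le k}\lambda_s|x_s|+\iota_{\mathcal X}(x)$.

### 5.2. One Weight in a Wide Range

**Corollary 5.2.** Let $\mathcal G=\{\lambda g:1\le\lambda\le\Lambda\}$, where $g$ is any regularizer and $16\le\Lambda\le\infty$. Put $R=\min\{1/\sigma,\ln\Lambda\}$. Then

$$\alpha(S_f)\le C\sigma\ln R.$$

If $\kappa\ge3$ and $d\ge4R$, this order is attained by a weighted $\ell_1$-norm over a ball, at a loss that satisfies Assumption 4.5 with $\eta=1/2$.

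The proofs exhibit two sets of $N\approx1/\sigma$ minimizers: a planar grid and a sequence on one regularization path. Both have packing numbers of order $\min\{N,t^{-2}\}$ at every scale $t\le1$. Their critical radii have orders $\sigma\sqrt{\ln N}$ and $\sigma\ln N$. Hence the order of the covering numbers does not determine the optimal error.

## 6. Conclusions

Under Assumption 4.5, the price of serving a family of regularizers with one local privacy budget is set by the effective resistance of its minimizers. A dynamic allocation pays this price without knowing the minimizers in advance.

Three limitations remain. The bounds on the root mean squared error differ by a factor of order $\kappa^5$. The lower bound does not cover regularizers that are nonsmooth in almost all directions. Finally, the algorithm creates anchors one at a time, may use $O(\sigma^{-2})$ rounds, and requires the server to search $\mathcal G$.

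## References

[1] J. Zhang, D. Fay, and M. Johansson, "Dynamic privacy allocation for locally differentially private federated learning with composite objectives," arXiv:2308.01139, 2023.

[2] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," in *ICLR*, 2023.

[3] J. Liu and K. Talwar, "Private selection from private candidates," in *STOC*, 2019.

[4] N. Papernot and T. Steinke, "Hyperparameter tuning with Rényi differential privacy," in *ICLR*, 2022.

[5] G. Kornowski, "Differentially private bilevel optimization," arXiv:2409.19800, 2024.

[6] J. Ullman, "Private multiplicative weights beyond linear queries," in *PODS*, 2015.

[7] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," in *STOC*, 2013.

[8] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," in *STOC*, 2020.

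[9] R. Hall, A. Rinaldo, and L. Wasserman, "Differential privacy for functions and functional data," *JMLR*, vol. 14, 2013.

[10] G. Xue, Z. Lin, and Y. Yu, "Optimal estimation in private distributed functional data analysis," arXiv:2412.06582, 2024.

[11] T. Murata and T. Suzuki, "DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning," in *ICML*, 2023.

[12] T. T. Cai, Y. Wang, and L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," arXiv:2303.07152, 2023.

[13] T. T. Cai, A. Chakraborty, and L. Vuursteen, "Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints," arXiv:2406.06755, 2024.

[14] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *TCC*, 2016.

[15] A. Ghosh, S. Boyd, and A. Saberi, "Minimizing effective resistance of a graph," *SIAM Review*, vol. 50, 2008.

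[16] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari, "The electrical resistance of a graph captures its commute and cover times," *Computational Complexity*, vol. 6, 1996.

[17] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," in *NeurIPS*, 2021.

[18] D. Azagra, E. Le Gruyer, and C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces," arXiv:1706.02235, 2017.

## A. Appendix

### A.1. Proof of Lemma 4.1

We use two facts about zero-concentrated differential privacy (zCDP).

**Fact A.1** [14]. Adding $\mathcal N(0,s^2I)$ to a query of Euclidean sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP.

**Fact A.2** [17]. Suppose that mechanisms and their zCDP parameters are chosen from earlier outputs, and that the parameters always sum to at most $\rho$. Then the composition is $\rho$-zCDP.

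A difference query has sensitivity at most $2\kappa\cdot12\kappa r_j/m$. Fact A.1 gives exactly its charge.

All iterates lie in $\mathcal X$, because projecting a point of $\mathcal X$ onto $\mathcal B(z,12\kappa r_j)$ moves it along the segment to $z\in\mathcal X$. Let $F$ be the matrix of the gradients of one sample loss on $A_j$. Then

$$\|Q^{1/2}F\|_F^2=\sum_ec_e\|b_e^TF\|^2\le\kappa^2\sum_ec_e\ell_e^2\le\kappa^2.$$

After multiplication by $Q^{1/2}$, a network query therefore has isotropic noise and sensitivity at most $2\kappa/m$. Fact A.1 again gives its charge. The stopping rule and Fact A.2 finish the proof. ∎

### A.2. Proof of Lemma 4.2

Gaussian concentration gives the following bound.

**Fact A.3.** A centered isotropic Gaussian vector in $\mathbb R^p$ exceeds twice its root mean squared norm with probability at most $e^{-p/2}$.

The stopping rule permits at most $\sigma^{-2}$ difference queries. Every anchor after stage 0 requires one. Counting each row of a network query separately, at most $3\sigma^{-2}$ averaged noise vectors are generated.

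Apply Fact A.3 to each vector, conditionally on the history before its query. Outside an event of probability $3\sigma^{-2}e^{-d/2}$, every difference query in stage $j$ has noise of norm at most $r_j/3$, and

$$\|G_j(z)-\nabla f(z)\|\le r_j/6\qquad(z\in A_j).$$

This probability is at most $\sigma^2$, by Assumption 2.3 and $\sigma^{-2}\le nm^2$. We work outside this event.

The map $T_g(x)=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$ is $(1-\gamma)$-Lipschitz and fixes $x^\star=x_f(g)$. Hence

$$\gamma\|x-x^\star\|\le\|x-T_g(x)\|\le2\|x-x^\star\|.$$

If $\|G-\nabla f(x)\|\le r_j$, the residual in the acceptance test differs from $\|x-T_g(x)\|$ by at most $r_j$. Thus

$$\|x-x^\star\|\le2r_j\ \Longrightarrow\ (x,G)\text{ accepts }g\ \Longrightarrow\ \|x-x^\star\|\le6\kappa r_j.\tag{4}$$

We argue by induction on $j$. Part (c) holds for $j=0$ because $\operatorname{diam}\mathcal X\le2$. Suppose it holds for $j-1$, and let $g$ be selected in stage $j$. Then $x^\star\in\mathcal B(z,12\kappa r_j)$ and $\|G^t-\nabla f(x^t)\|\le2r_j/3$. Consequently,

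$$\|x^{t+1}-x^\star\|\le(1-\gamma)\|x^t-x^\star\|+2\gamma r_j/3,$$

and $\|x^K-x^\star\|\le12\kappa r_je^{-K/\kappa}+2r_j/3\le r_j$. This is (a).

A regularizer selected later in the stage is not accepted by $(x^K,G^K)$. By (4), its minimizer is more than $2r_j$ from $x^K$, which gives (b). The second implication in (4) gives (c). ∎

### A.3. Proof of Lemma 4.3

(a) The minimum in (2) is attained, since the conductances range over a compact set and the objective diverges as $Q_c$ becomes singular. Let $Q=Q_c$ be optimal, and write $\Sigma=Q^{-1}$ and $\Gamma=\Gamma(V)$. For any $\nu$ and any feasible $\Phi$,

$$\|\operatorname{diag}(\nu)^{1/2}\Phi\|_*\le\|\operatorname{diag}(\nu)^{1/2}\Sigma^{1/2}\|_F\,\|Q^{1/2}\Phi\|_F\le\sqrt\Gamma.$$

For the reverse inequality, note that the objective in (2) is a maximum of convex functions that are differentiable near $c$. The optimality condition supplies a probability vector $\nu$, supported where $\Sigma_{vv}=\Gamma$, such that $c$ is first-order optimal for $\sum_v\nu_v(Q_c^{-1})_{vv}$. Let $U$ be its support, and define

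$$D=\operatorname{diag}(\nu_u)_{u\in U},\qquad\Phi=\Sigma_{VU}D^{1/2}/\sqrt\Gamma,\qquad H=D^{1/2}\Sigma_{UU}D^{1/2}.$$

The partial derivative of the weighted objective in $c_e$ is $-\Gamma\|b_e^T\Phi\|^2$. Compare $c$ with the vector that puts conductance $\ell_e^{-2}$ on $e$ alone. This gives

$$\ell_e^{-2}\|b_e^T\Phi\|^2\le\sum_{e'}c_{e'}\|b_{e'}^T\Phi\|^2=\operatorname{tr}(\Phi^TQ\Phi)=1,$$

so $\Phi$ is feasible. Writing $\Phi_U$ for its rows in $U$, we also have

$$H\succ0,\quad\operatorname{tr}H=\Gamma,\quad D^{1/2}\Phi_U=H/\sqrt\Gamma,\quad(\Phi H^{-1}\Phi^T)_{vv}\le1.\tag{5}$$

The last inequality follows from $\Sigma_{VU}\Sigma_{UU}^{-1}\Sigma_{UV}\preceq\Sigma$. In particular, $\|D^{1/2}\Phi_U\|_*=\sqrt\Gamma$.

(b) Take a real optimal pair $(\nu',\Phi')$ for $V'$, and choose one preimage of each point. Transfer $\nu'$ and $\Phi'/t$ to these preimages. Extend the resulting 1-Lipschitz map to $V$ by Kirszbraun's theorem, and project onto the unit ball. The extension is feasible, so (a) applies.

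(c) Use (a) with uniform $\nu$ and $\Phi=(r/\sqrt2)I$. ∎

### A.4. Proof of Theorem 4.4

Privacy is Lemma 4.1. Write $\alpha=\alpha(S_f)$. By (3),

$$V\subset S_f,\quad\operatorname{sep}(V)>\alpha\quad\Longrightarrow\quad\sigma^2\Gamma(V)\le\alpha^2.\tag{6}$$

Work on the event of Lemma 4.2, and consider a stage $j\ge1$ with $r_j>\alpha$. Let $V_j$ contain the minimizers of the regularizers selected in it, including one whose processing is interrupted. Lemma 4.2(b), (6) and Lemma 4.3(c) give

$$\sigma^2\Gamma(V_j)\le\alpha^2,\qquad\sigma^2|V_j|\le2\alpha^2/r_j^2.$$

If the network query is reached, then $A_j$ is a 3-Lipschitz image of $V_j$ by Lemma 4.2(a,b). Hence $\sigma^2\Gamma(A_j)\le9\alpha^2$.

Since $K+1\le C\kappa^2$, the charges requested in stage $j$ total at most $C_1\kappa^6\rho\alpha^2/r_j^2$, for an absolute constant $C_1\ge1$. The same bound holds in stage 0, because $\Gamma(A_0)=1$ and $\sigma\le\alpha$. These bounds grow by a factor of four per stage. Therefore every stage with $r_j\ge2\sqrt{C_1}\kappa^3\alpha$ is completed.

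If there is such a stage, Lemma 4.2(c) bounds the error by $24\sqrt{C_1}\kappa^4\alpha$. Otherwise this bound follows from $\operatorname{diam}\mathcal X\le2$. The exceptional event adds at most $4\sigma^2\le4\alpha^2$ to the expectation. ∎

### A.5. Proof of Theorem 4.6

We hide random vectors in the gradients of the sample losses, with covariances taken from (5). An accurate protocol reveals the mean of these vectors, and privacy limits how well it can do so. We need an extension theorem of Wells and an information bound.

**Fact A.4** [18, Theorem 3.4]. Let $E\subset\mathbb R^d$, $\phi:E\to\mathbb R$, $G:E\to\mathbb R^d$ and $M>0$. Suppose that for all $x,x'\in E$,

$$\phi(x')-\phi(x)-\tfrac12\langle G(x)+G(x'),x'-x\rangle\le\tfrac M4\|x-x'\|^2-\tfrac1{4M}\|G(x)-G(x')\|^2.$$

Then an explicit formula extends $\phi$ to $\mathbb R^d$ so that $\nabla\phi$ is $M$-Lipschitz and equals $G$ on $E$.

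**Lemma A.5.** Let $\xi$ be standard Gaussian in dimension $N\le5\rho nm^2$. Suppose that the laws of $\Pi$ given any two values of $\xi$ satisfy either privacy condition of Theorem 4.6. Then $w:=\mathbb E\|\mathbb E[\xi\mid\Pi]\|^2\le2\rho$.

*Proof.* Under the Rényi condition, any two of these laws have Kullback–Leibler divergence at most $\rho$. Convexity gives $I(\xi;\Pi)\le\rho$. The squared norm of the mean of any law is at most twice its divergence from the standard Gaussian. Applying this to the posterior gives $w\le2\rho$.

Under the $(\varepsilon,\delta)$ condition, the joint law $P$ of $(\xi,\Pi)$ and the product $P'$ of its marginals are $(\varepsilon,\delta)$-indistinguishable. Let $T=\langle\mathbb E[\xi\mid\Pi],\xi\rangle$. Its mean under $P$ is $w$. Under $P'$ it is symmetric with second moment $w$. Under either law, its second moment is at most $\mathbb E\|\xi\|^4\le3N^2$.

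The measures $(P-e^\varepsilon P')^+\le P$ and $(P'-e^\varepsilon P)^+\le P'$ have mass at most $\delta$. Applying Cauchy–Schwarz to the positive and negative parts of $T$ yields

$$w\le\sinh(\varepsilon)\sqrt w+2\sqrt{3\delta}\,N.$$

As $\sinh\varepsilon\le1.2\varepsilon$ for $\varepsilon\le1$, we obtain $w\le1.44\varepsilon^2+4\sqrt{3\delta}\,N\le2\rho$. ∎

Write $\alpha=\alpha(S_h)\in[\sigma,2]$, $r=\alpha/2$ and $a=\eta/55$.

**Step 1: a finite set of regularizers.** By (3), some $V\subset S_h$ satisfies

$$\operatorname{sep}(V)\ge r,\qquad\sigma^2\Gamma(V)\ge r^2.\tag{7}$$

If $V$ has more than $\lceil2\sigma^{-2}\rceil$ points, keep that many. Lemma 4.3(c) shows that (7) is preserved.

Next, add points of $S_h$ at distance more than $2\alpha$ from the current set for as long as possible. If any point is added, then $\alpha<1$. By (6) for $S_h$ and Lemma 4.3(c), at most $2\sigma^{-2}$ points are added. By Lemma 4.3(b), the enlarged set still satisfies (7). Now $|V|\le5\sigma^{-2}$, and every point of $S_h$ is within $2\alpha$ of $V$.

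For $v\in V$, fix $g_v$ with $x_h(g_v)=v$. Let $\mathcal Y$ consist of the vectors in $\mathcal Y_0$ that are orthogonal to all differences of points of $V$. Assumption 4.5(b) gives $p:=\dim\mathcal Y\ge d/4$. We identify $\mathcal Y$ with $\mathbb R^p$. Take $\Gamma,\nu,U,\Phi,H$ as in (5).

**Step 2: random vectors.** Let $\Theta\in\mathbb R^{U\times p}$ have independent columns $\mathcal N(0,r^2H^{-1})$. Independently, draw $X_{il}\in\mathbb R^{U\times p}$ as follows. For each worker $i$ and each matrix entry, the $m$ values of this entry form a centered Gaussian vector with precision matrix

$$\Omega=I_m+(1-1/m)\mathbf 1\mathbf 1^T.$$

These vectors are independent. Each value has variance at most 1, while their average has variance $1/m^2$. This small variance will keep the minimizers close to $S_h$. Put

$$Z_{il}=\Theta+X_{il},\qquad W_{il}=a\Phi Z_{il}/\sqrt p,$$

and let $\bar Z,\bar W$ be the averages over $(i,l)$.

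The vectors $b_e^TW_{il}$ and the rows $\bar W_v$ are centered isotropic Gaussians in $\mathcal Y$. Feasibility and (5) give

$$\mathbb E\|b_e^TW_{il}\|^2\le a^2(\ell_e^2+4r^2)\le5a^2\ell_e^2,\qquad\mathbb E\|\bar W_v\|^2\le a^2\Big(r^2+\frac1{nm^2}\Big)\le2a^2r^2.$$

Let $\mathcal E$ be the event that all these vectors satisfy

$$\|b_e^TW_{il}\|\le5a\ell_e,\qquad\|\bar W_v\|\le3ar.\tag{8}$$

Fact A.3 gives $\Pr(\mathcal E^c)\le C(nm)^5e^{-d/8}$. This is smaller than any prescribed absolute constant when $C_0$ is large.

**Step 3: sample losses.** Suppose that a matrix $W$ satisfies the first inequality of (8) for every edge. On $\mathcal B(v,r/4)$, define $\phi(x)=\langle W_v,x-v\rangle$ and $G(x)=W_v$. We check Fact A.4 with $M=25a$.

For two points in the same ball, the left side is zero. Let $x\in\mathcal B(u,r/4)$ and $x'\in\mathcal B(v,r/4)$ with $u\ne v$, and put $\Delta=\|x-x'\|\ge\ell_{uv}/2$. Since $u-v\perp\mathcal Y$, the left side equals

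$$\tfrac12\langle W_v-W_u,(x-u)+(x'-v)\rangle\le\tfrac54a\ell_{uv}r\le5a\Delta^2.$$

The right side is at least $(25/4-1)a\Delta^2$. So there is an extension $\phi_W$ with $25a$-Lipschitz gradient. On $\mathcal X$ we have $\|\nabla\phi_W\|\le5a+50a=\eta$.

Set $f_{il}=h-\phi_{W_{il}}$ when $W_{il}$ satisfies these inequalities, and $f_{il}=h$ otherwise. Each $f_{il}$ depends only on $Z_{il}$, is 1-strongly convex, and meets the bounds of Assumption 2.1.

On $\mathcal E$, the gradient of $h-f$ is $25a$-Lipschitz and equals $\bar W_v$ on $\mathcal B(v,r/4)$. Its norm on $S_h$ is therefore at most $3ar+50a\alpha\le\alpha$. Strong convexity gives $\|x_f(g)-x_h(g)\|\le\alpha$ for all $g$, so the data set belongs to $\mathcal D(h)$.

Still on $\mathcal E$, the minimizer of $h-\langle\bar W_v,\cdot\rangle+g_v$ lies within $3ar<r/4$ of $v$. It satisfies the optimality condition for $f+g_v$, so it equals $x_f(g_v)$. Assumption 4.5(a) then gives

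$$\bar W_v=\operatorname{proj}_{\mathcal Y}\nabla h(x_f(g_v)).$$

Let $\hat W_v$ be the projection of $\operatorname{proj}_{\mathcal Y}\nabla h(\hat x(g_v))$ onto the ball of radius $3ar$. On $\mathcal E$,

$$\|\hat W_v-\bar W_v\|\le\kappa\|\hat x(g_v)-x_f(g_v)\|.\tag{9}$$

**Step 4: the mean cannot be estimated well.** Define $\hat Z$ by $a\Phi_U\hat Z/\sqrt p=\hat W_U$, and let $\mathcal L=\mathbb E\|H(\hat Z-\bar Z)\|_F^2$. By (5),

$$\sum_v\nu_v\,\mathbb E\|\hat W_v-\bar W_v\|^2=\frac{a^2\mathcal L}{p\Gamma}.\tag{10}$$

Put $Y_{il}=\sum_{l'}\Omega_{ll'}X_{il'}$. The gradient in $\Theta$ of the joint log-density of $(\Theta,Z)$ is $\sum_{i,l}Y_{il}-H\Theta/r^2$. It has mean zero given $Z$. Also, $\hat Z$ is independent of $\Theta$ given $Z$. Hence this gradient is uncorrelated with $H(\hat Z-\bar Z)$.

Direct computation gives $\mathbb E\langle H\bar Z,\sum_{i,l}Y_{il}\rangle=p\Gamma$ and $\mathbb E\|H\Theta\|_F^2=r^2p\Gamma$. By Cauchy–Schwarz,

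$$p\Gamma\le\frac{\sqrt{\mathcal Lp\Gamma}}r+\sum_{l=1}^m\mathbb E\Big\langle H\hat Z,\sum_{i=1}^nY_{il}\Big\rangle.\tag{11}$$

Fix $l$, and let $\mathcal F_l$ be generated by $\Theta$ and all $Z_{il'}$ with $l'\ne l$. Given $\mathcal F_l$, the matrices $Z_{1l},\dots,Z_{nl}$ are independent, with independent Gaussian entries of variance $1/\Omega_{ll}$. Here $1\le\Omega_{ll}\le2$, and

$$Y_{il}=\Omega_{ll}\big(Z_{il}-\mathbb E[Z_{il}\mid\mathcal F_l]\big).$$

These matrices remain independent given $(\mathcal F_l,\Pi)$, because the likelihood of a transcript is a product with one factor per worker. Therefore the matrices $M_i=\mathbb E[Y_{il}\mid\mathcal F_l,\Pi]$ satisfy

$$\mathbb E\langle M_i,M_{i'}\rangle=\mathbb E\langle Y_{il},Y_{i'l}\rangle=0\qquad(i\ne i').$$

Changing $Z_{il}$ changes one sample loss, and both privacy conditions survive averaging over the other workers' independent inputs. Since $|U|p\le5\rho nm^2$, Lemma A.5 applies conditionally on $\mathcal F_l$. It gives $\mathbb E\|M_i\|_F^2\le4\rho$.

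Let $Z^\circ=\mathbb E[\bar Z\mid\mathcal F_l]$. Then

$$\mathbb E\|H(\bar Z-Z^\circ)\|_F^2\le\frac{p\operatorname{tr}H^2}{nm^2}\le\frac{p\Gamma^2}{nm^2}.$$

The $l$-th summand in (11) equals $\mathbb E\langle H(\hat Z-Z^\circ),\sum_iM_i\rangle$, so it is at most

$$2\sqrt{n\rho}\,\Big(\sqrt{\mathcal L}+\frac{\Gamma\sqrt p}{m\sqrt n}\Big).$$

We sum over $l$ and use two estimates. First, $2\Gamma\sqrt{\rho p}\le p\Gamma/2$, because $p\ge16$. Second, $2m\sqrt{n\rho}=2\sqrt d/\sigma\le4\sqrt{p\Gamma}/r$ by (7). Then (11) becomes $p\Gamma/2\le5\sqrt{\mathcal Lp\Gamma}/r$. Thus (10) is at least $a^2r^2/100$.

**Step 5: conclusion.** The $L^4$-norm of $\|\hat W_v-\bar W_v\|$ is at most $5ar$. So $\mathcal E^c$ contributes at most $25a^2r^2\sqrt{\Pr(\mathcal E^c)}\le a^2r^2/200$ to (10). The event $\mathcal E$ depends only on $Z$. By (9), the supremum in the theorem is at least $a^2r^2/(200\kappa^2)$, which is the stated bound.

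Finally, take a data set in $\mathcal D(h)$ and a finite $V'\subset S_f$ with $\operatorname{sep}(V')>4\alpha$. Choose a regularizer for each of its points. The corresponding points of $S_h$ are more than $2\alpha$ apart, and $V'$ is a 2-Lipschitz image of them. By (6) for $S_h$ and Lemma 4.3(b), $\sigma\sqrt{\Gamma(V')}\le2\alpha$. Hence $\alpha(S_f)\le4\alpha$. ∎

### A.6. Proof of Corollary 5.1

Let $V_M=\{0,1/M,\dots,(M-1)/M\}^k$ with $M\ge2$, and put

$$\Psi_k(M)=\sum_{\omega\in\{0,\dots,M-1\}^k}\frac1{1+\|\omega\|^2}.$$

This sum has order $1$, $\ln M$ and $M^{k-2}$ for $k=1$, $k=2$ and $k\ge3$, respectively. We claim that

$$\Psi_k(M)/(4\pi^2)\le\Gamma(V_M)\le(k+1)2^k\,\Psi_k(M).\tag{12}$$

For the upper bound, give ground edges conductance $M^{-k}/(k+1)$ and nearest-neighbor edges conductance $M^{2-k}/(k+1)$. This meets the constraint in (2). The grid Laplacian has eigenvalues $\sum_s4\sin^2(\pi\omega_s/2M)\ge4\|\omega\|^2/M^2$. Its orthonormal cosine eigenvectors have squared entries at most $(2/M)^k$. Expanding $Q_c^{-1}$ in this basis gives the bound.

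For the lower bound, take uniform $\nu$ and

$$\Phi_{v\omega}=\frac{e^{2\pi\mathrm i\langle\omega,v\rangle}}{2\pi\sqrt{\Psi_k(M)}\,(1+\|\omega\|^2)}.$$

This matrix is feasible and has orthogonal columns. Lemma 4.3(a) completes the proof of (12).

Let $V\subset S_f$ have separation $t<\infty$. Choose a parameter for each of its points and round it to $V_M$, with $M=\lceil4\sqrt k/t\rceil$. Rounding moves each parameter by at most $t/4$, so $V$ is a 2-Lipschitz image of a subset of $V_M$. Hence $\Gamma(V)\le C_k\Psi_k(M)$. Maximizing $\min\{t,C_k\sigma\sqrt{\Psi_k(M)}\}$ over $t$ gives the three upper bounds.

For attainment we use the following instance, defined for any $N\le d/4$:

$$\mathcal X=\mathcal B(0,1/8),\qquad h(x)=\Big\|x-\beta\sum_{s\le N}e_s\Big\|^2,\qquad\beta=\frac1{16\sqrt N}.\tag{13}$$

For the regularizer $\sum_{s\le N}\lambda_s|x_s|+\iota_{\mathcal X}$, the minimizer has coordinates $(\beta-\lambda_s/2)_+$ for $s\le N$ and zero otherwise. All minimizers have norm at most $1/16$, and $\alpha(S_h)\le1/16$. So Assumption 4.5 holds with $\eta=1/2$ and with $\mathcal Y_0$ spanned by the last $d-N$ coordinates.

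With $N=k$, the set $S_h$ is dense in a cube of side $\beta$. By Lemma 4.3(b) and (12), for every $M\ge2$,

$$\alpha(S_h)\ge c_k\min\{1/M,\ \sigma\sqrt{\Psi_k(M)}\}.$$

Take $M=2$ for $k=1$, $M=\lceil\sigma^{-1/2}\rceil$ for $k=2$, and $M=\lceil\sigma^{-2/k}\rceil$ for $k\ge3$. ∎

### A.7. Proof of Corollary 5.2

Let $x'$ and $x$ be the minimizers for weights $\lambda'<\lambda$. Monotonicity of $\partial g$ gives

$$\langle\nabla f(x')/\lambda'-\nabla f(x)/\lambda,\ x-x'\rangle\ge0.$$

Multiplying by $\lambda'$ and using strong convexity yields $\|x-x'\|\le1-\lambda'/\lambda\le\ln(\lambda/\lambda')$. Multiplying instead by $\lambda$ yields $\langle\nabla f(x'),x-x'\rangle\ge0$, and hence

$$f(x)-f(x')\ge\tfrac12\|x-x'\|^2.$$

The function $f$ varies by at most 2 on $\mathcal X$. Summing both inequalities along the path shows that a $t$-separated subset of $S_f$ has at most

$$1+\min\{4/t^2,\ (\ln\Lambda)/t\}\tag{14}$$

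points.

In (3), it suffices to consider $V$ with $\operatorname{sep}(V)\ge\sigma$. Put $J=\lceil\log_2(1/\sigma)\rceil$. Choose nested sets $V_0\subset\dots\subset V_J=V$, where $V_j$ is a maximal $2^{-j}$-separated subset of $V$. Join the points of $V_0$ to the ground, and each point of $V_j\setminus V_{j-1}$ to a nearest point of $V_{j-1}$. In this tree, edges of level $j$ have length at most $2^{1-j}$.

Let $t_j=2^{1-j}\sqrt{|V_j|}$ and $T=\sum_jt_j$. Give the edges of level $j$ conductance $1/(Tt_j)$, which meets the constraint in (2). A path to the ground uses at most one edge per level, so $\Gamma(V)\le T^2$. By (14),

$$T\le4+2\sum_{j=0}^J\min\big\{2,\sqrt{2^{-j}\ln\Lambda}\big\}\le C\ln R.$$

This proves the upper bound.

For attainment, use (13) with $N=\lfloor R\rfloor$ and

$$g(x)=\beta\sum_{s\le N}2^{2-s}|x_s|+\iota_{\mathcal X}(x).$$

For $v=1,\dots,N$, the weight $2^{v-1}$ is at most $\Lambda$. Its minimizer $x^{(v)}$ has coordinates $\beta(1-2^{v-s})_+$. If $u<v$, then $x^{(u)}$ and $x^{(v)}$ differ by at least $\beta/2$ in every coordinate $s\in(u,v]$. With $\tau=(v-u)/N$, this gives

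$$\|x^{(u)}-x^{(v)}\|\ge\sqrt\tau/32.$$

Define $\Phi_{v\omega}=e^{2\pi\mathrm i\omega v/N}/(224\,\omega)$ for $1\le\omega\le N$. This matrix is feasible, because

$$\sum_{\omega\ge1}\min\{4\pi^2\tau^2,\ 4/\omega^2\}\le48\tau.$$

Its columns are orthogonal. Lemma 4.3(a) with uniform $\nu$ gives $\sqrt\Gamma\ge(\ln N)/224$ for these $N$ minimizers. Since $2\le N\le1/\sigma$,

$$\alpha(S_h)\ge\min\Big\{\frac1{32\sqrt N},\ \frac{\sigma\ln N}{224}\Big\}\ge c\,\sigma\ln R.\qquad∎$$
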